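\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Marginal inclusion probabilities suffice\\ for Bayesian change point estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much is lost when change points are estimated from the marginal posterior inclusion probabilities alone. We show that randomly rounding their cumulative sums is at least as accurate, in expectation, as drawing from the joint posterior. This holds for every model, data set and true signal, and for every loss that matches estimated to true change points at a convex cost. No other rule has this property. Under the standard matching metrics the rule is within a factor two of the Bayes risk, which is best possible, and a deterministic version is within a constant factor at all tolerances at once. Under the Hausdorff distance the worst-case price of using marginals is instead of order $\sqrt T$ for a series of length $T$. With a shrinking and diffusing prior, rounding attains the optimal localization rate for any number of change points, with no $\log T$ factor. It does so even for signals on which the median probability model selects nothing.

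\vskip 5mm
\noindent\textbf{Keywords}: Spike and slab, median probability model, systematic sampling, optimal transport
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian change point analysis commonly ends with one number per time instance, the posterior probability of a change at that time. The basic example has observations $\mathbf Y=(Y_1,\ldots,Y_T)^\top$ with
\begin{equation}
\label{eq:model}
Y_t=f_t+\epsilon_t,\qquad 1\le t\le T,
\end{equation}
where $f$ is piecewise constant and the errors are independent $\mathcal N(0,\sigma^2)$ variables. Writing $Z_t$ for the indicator of a change at $t$, one reports $p_t=P(Z_t=1\mid\mathbf Y)$. The number and locations of the change points must then be read from these $T-1$ numbers, although the posterior is a distribution on $2^{T-1}$ segmentations.

The accuracy to aim for is known from frequentist work. Jumps of size $\kappa$ at spacing $\Delta$ can be found once $\kappa^2\Delta/\sigma^2$ is of order $\log T$, and this order is needed in the worst case \citep{wang20,ver23}. A detectable jump can be located with error of order $\sigma^2/\kappa^2$, and $K$ such jumps with maximal error of order $\sigma^2\log(K+1)/\kappa^2$ \citep{cho22,ver23}.

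On the Bayesian side, the marginals can be computed or simulated in many models \citep{bar93,fea06,rig12}, and most methods return little else \citep{ber25}. The usual way to use them is the median probability model $\{t:p_t>1/2\}$ of \citet{bar04}. \citet{nar14} justify this choice in regression by showing that a single model carries almost all posterior mass. The rule is known to suffer when nearly collinear covariates share the mass \citep{bar04,bar21}, as the indicators of neighboring change points do. Existing remedies return to the joint posterior: \citet{sie19} build simultaneous credible regions from joint draws, and \citet{kon26} select windows by their probability of containing a break. The localization guarantees of \citet{kon26}, and those of \citet{ber25} for a single change, carry logarithmic factors. Posterior limits without such factors are available for a fixed step function; see \citet{gro26}.

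Our question comes from \citet{cap21}, who place the prior of \citet{nar14} on the increments of $f$. Their multiple change point theorem is stated for the joint posterior mode of binned data. It has rate $\sigma^2\log T/\kappa^2$, bounded $K$, and a bin width that depends on $\kappa$. Their algorithm, \textit{basad.cp}, uses only the marginals, which it thresholds and then merges into clusters. They point out this difference, and it leads us to ask whether the joint posterior is needed at all. How well can the best rule do if it sees only the marginals?

We give the following answers. $(i)$ There is exactly one rule based on the marginals that is always at least as good as a joint posterior draw under all matching losses. It takes one pass and has no tuning parameter. $(ii)$ Under the matching metrics its posterior risk is at most twice the Bayes risk, and the factor two is sharp. $(iii)$ One deterministic segmentation, computable from the marginals in polynomial time, is within a constant factor for all these metrics simultaneously. $(iv)$ For the Hausdorff distance the best possible factor is of order $\sqrt T$. $(v)$ For the unbinned \textit{basad.cp} posterior, rounding locates each detectable change point at rate $\sigma^2/\kappa^2$, for any $K$ and in the presence of undetectable changes. Every fixed threshold fails for the same posterior when the jumps are small. We are not aware of earlier comparisons like $(i)$--$(iv)$, or of an earlier Bayesian guarantee like $(v)$.

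Several ingredients are old. The rounding scheme is the systematic sampling design of \citet{mad49}. \citet{haj85} showed that evenly spread binary sequences minimize long-run multimodular costs, and our first theorem is an extremal property of the same kind. For sets of a fixed size under the transport distance, it reduces to the familiar quantile coupling. What is new in that theorem is that points may be missed or spurious, as they must be when $K$ is unknown, and that the rule is unique. The choice of scales in our deterministic construction is borrowed from $K$-divisibility in interpolation theory \citep{bru91}.

Section~\ref{sec:method} defines the rule and the losses, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

\section{Method}
\label{sec:method}

A \emph{configuration} is a subset of $\cT=\{2,\ldots,T\}$, whose elements are the first times of new segments. Let $\Pi$ be any law on configurations, let $S\sim\Pi$, and put $p_t=\Pi(t\in S)$ and $p(I)=\sum_{t\in I}p_t$. We think of $\Pi$ as the posterior law of $\{t\in\cT:Z_t=1\}$ for a fixed data set. A \emph{marginal rule} maps each $p\in[0,1]^{\cT}$ to a configuration, possibly at random.

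The rule of \citet{cap21} keeps the times at which $p_t$ exceeds a threshold, links kept times that lie within a given distance, and reports one time per cluster. It can miscount even when the posterior is certain of the count. Suppose that $S$ is $\{2,4,10\}$ or $\{2,4,12\}$ with equal probability. A threshold in $[0,1/2)$ gives four, two or one clusters, and a higher threshold gives at most two. No tuning gives three.

Algorithm~\ref{alg}, which we call \textit{round.cp}, instead accumulates the probabilities and reports one change point per unit of mass.

\begin{algorithm}[h]
\caption{Change point estimation by cumulative rounding}
\label{alg}
\textbf{Input:} $p_2,\ldots,p_T$. \qquad \textbf{Output:} $\hC_U$.
\begin{enumerate}
\item Set $F_1=0$ and $F_t=F_{t-1}+p_t$ for $t\in\cT$.
\item Draw $U$ uniformly from $(0,1]$.
\item Return $\hC_U=\{t\in\cT:\ (F_{t-1},F_t]\text{ contains a point of }U+\mathbb Z\}$.
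\end{enumerate}
\end{algorithm}

Each interval $(F_{t-1},F_t]$ contains at most one point of $U+\mathbb Z$. Hence, for an interval $I\subset\cT$, the count $|\hC_U\cap I|$ has mean $p(I)$ and equals $\lfloor p(I)\rfloor$ or $\lceil p(I)\rceil$. In particular $\hC_U$ has marginals $p$. For convex $g$, Jensen's inequality applied to the linear interpolation of $g$ between integers gives the classical property
\begin{equation}
\label{eq:window}
\E_U\,g(|\hC_U\cap I|)\le\E_\Pi\,g(|S\cap I|).
\end{equation}

Estimates are usually scored by pairing their points with the true ones. A \emph{matching} $M$ between configurations $A$ and $\cC$ is a set of pairs $(s,\eta)\in A\times\cC$ in which no $s$ and no $\eta$ is used twice. Given $a,b\ge0$ and a convex $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$, the \emph{matching loss} is
\begin{equation}
\label{eq:loss}
\ell(A,\cC)=\min_M\Big\{\sum_{(s,\eta)\in M}\phi(s-\eta)+a(|A|-|M|)+b(|\cC|-|M|)\Big\}.
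\end{equation}
For an integer $r\ge 0$, the choice $\phi(x)=(a+b)(|x|-r)_+$ gives $a$ times the number of false positives plus $b$ times the number of false negatives at margin $r$. The choices $\phi(x)=|x|^\beta$ with $\beta\ge1$ and $a=b$ give powers of the GOSPA metrics of \citet{rah17}.

We write $d_\lambda$ for the case $a=b=1$ and $\phi(x)=\lambda|x|$, which is the distance of \citet{vic96}. It satisfies the triangle inequality. Points more than $2/\lambda$ apart are never paired, so $\lambda$ sets the tolerance. The family runs from the counting error $d_0(A,\cC)=\big||A|-|\cC|\big|$ to the Hamming distance $|A\triangle\cC|$, which it equals for $\lambda\ge2$.

\section{Theory}
\label{sec:theory}

We first compare marginal rules with the joint posterior, making no assumption on the prior or the likelihood. We then specialize to model \eqref{eq:model} and derive localization rates.

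\subsection{The price of using only the marginals}
\label{sec:price}

\begin{theorem}
\label{thm:dom}
For every law $\Pi$, configuration $\cC$ and matching loss $\ell$,
\begin{equation}
\label{eq:dom}
\E_U\,\ell(\hC_U,\cC)\le\E_\Pi\,\ell(S,\cC).
\end{equation}
Conversely, if a marginal rule satisfies \eqref{eq:dom} for all $\Pi$, $\cC$ and $\ell$, then for every $p$ its output has the law of $\hC_U$.
\end{theorem}

Thus, among all joint laws with given marginals, one is closest to every possible truth under every matching loss. Taking $\cC$ to be the true configuration and averaging over the data shows that any bound on the expected matching loss of a posterior draw holds for \textit{round.cp} with the same constant. The model may be misspecified, and the changes may be in any feature of the data. One may also take $\Pi$ to be the empirical law of an MCMC run.

A user who has the joint posterior can do better than a draw by minimizing the posterior risk $\rho_\lambda(A)=\E_\Pi\,d_\lambda(A,S)$. The next result determines the largest possible gain.

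\begin{theorem}
\label{thm:bayes}
For every $\Pi$ and $\lambda\ge0$, we have $\E_U\,\rho_\lambda(\hC_U)\le2\min_A\rho_\lambda(A)$. If $3\le n\le T-1$ is an integer and $\lambda\le n^{-2}$, no marginal rule satisfies this bound for all $\Pi$ with a constant smaller than $2-6/n$, even if the rule depends on $\lambda$.
\end{theorem}

One may prefer an estimate that is not randomized. The minimizer of $\rho_\lambda$ changes with $\lambda$, so it is not evident that any single configuration is good at all tolerances. Such a configuration exists, and the marginals suffice to find it.

\begin{theorem}
\label{thm:det}
There is a deterministic marginal rule $\tC$, computable in a number of arithmetic operations polynomial in $T$, such that
\[
d_\lambda(\tC,\cC)\le29\,\E_\Pi\,d_\lambda(S,\cC)\qquad\text{for all }\Pi,\ \cC\text{ and }\lambda\ge0.
\]
In particular, $\rho_\lambda(\tC)\le30\min_A\rho_\lambda(A)$ for all $\lambda\ge 0$. Without the restriction on computation, $29$ and $30$ can be replaced by $15$ and $16$.
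\end{theorem}

The rule fixes the number of points at the coarsest tolerance and then moves them through successively finer ones. Appendix~\ref{app:det} gives the construction.

These results depend on the loss adding up the errors. \citet{cap21} also evaluate estimates by a Hausdorff distance, which records only the worst error. Put $\bar A=A\cup\{1,T+1\}$, and let $H(A,\cC)$ be the Hausdorff distance between $\bar A$ and $\bar\cC$. Adding the endpoints makes $H$ finite for empty configurations.

\begin{theorem}
\label{thm:haus}
Let $\gamma_T$ be the infimum of the constants $\gamma$ for which some marginal rule $\widehat S$ satisfies $\E\,H(\widehat S,\cC)\le\gamma\,\E_\Pi H(S,\cC)$ for all $\Pi$ and $\cC$. Then
\[
\sqrt T/9\le\gamma_T\le4\sqrt T+4.
\]
\end{theorem}

The lower bounds in Theorems~\ref{thm:bayes} and~\ref{thm:haus} have the same source. Marginals cannot distinguish one certain change at an uncertain time from an unlikely burst of many changes.

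\subsection{Localization with shrinking and diffusing priors}
\label{sec:rates}

Consider \eqref{eq:model} with $\sigma$ known. Let $1=\eta_0<\eta_1<\cdots<\eta_K<\eta_{K+1}=T+1$, with $f_t=\mu_k$ for $\eta_k\le t<\eta_{k+1}$, and put $\cC^*=\{\eta_1,\ldots,\eta_K\}$. For $1\le k\le K$ define
\[
\kappa_k=|\mu_k-\mu_{k-1}|>0,\qquad\Delta_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\}.
\]
The \textit{basad.cp} prior sets $f_0=0$ and takes, independently over $t$,
\begin{equation}
\label{eq:prior}
f_t-f_{t-1}\mid Z_t=i\ \sim\ \mathcal N(0,\sigma^2\tau_{i,T}^2),\quad i\in\{0,1\},\qquad P(Z_t=1)=q_T.
\end{equation}
We condition on $Z_1=1$, so that the initial level receives the slab. From here on, $\Pi$ is the resulting posterior and $p$ is its vector of marginals.

\begin{assumption}
\label{as}
The signal satisfies $\max_t|f_t|\le\sigma T$. The hyperparameters satisfy $1/T\le q_T\le1/2$, $\tau_{0,T}^2\le T^{-5}$ and $\tau_{1,T}^2=T^\alpha$, where $\alpha\ge\alpha_0$ for a sufficiently large absolute constant $\alpha_0$.
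\end{assumption}

The hyperparameters need no knowledge of the change points, and there is no restriction on their number or spacing. Call $\eta_k$ \emph{detectable} if
\[
\kappa_k^2\Delta_k\ge C_1\alpha\,\sigma^2\log T,
\]
where $C_1$ is an absolute constant fixed in the proof. Partition $\{1,\ldots,T+1\}$ into cells $V_0,\ldots,V_{K+1}$ by assigning each time to the nearest $\eta_k$, with ties going left. Following \citet{ver23}, we say that $A$ has a \emph{spurious point} if some cell contains two points of $\bar A$. If it has none, then $|A|\le K$.

\begin{theorem}
\label{thm:rate}
Under Assumption~\ref{as}, there are absolute constants $c,C,T_0>0$ such that the following hold for $T\ge T_0$ and $x>0$. Probabilities refer to $\mathbf Y$ and $U$ jointly.
\begin{itemize}
\item[(i)] The probability that $\hC_U$ has a spurious point is at most $CT^{-2}$.
\item[(ii)] For each detectable $\eta_k$,
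\[
P\big(\dist(\eta_k,\hC_U)\ge x\sigma^2/\kappa_k^2\big)\le Ce^{-cx}+CT^{-2}.
\]
\end{itemize}
Suppose also that $K\ge1$ and every change point is detectable. Write $\hat\eta_k$ and $\tilde\eta_k$ for the ordered points of $\hC_U$ and $\tC$.
\begin{itemize}
\item[(iii)] With probability at least $1-CKe^{-cx}-CT^{-2}$, we have $|\hC_U|=K$ and $\max_k\kappa_k^2|\hat\eta_k-\eta_k|\le x\sigma^2$.
\item[(iv)] On an event $\cE$ of probability at least $1-T^{-2}$ we have $|\tC|=K$, and
\[
\E\Big[\mathbf 1_{\cE}\sum_{k=1}^K|\tilde\eta_k-\eta_k|\Big]\le C\sum_{k=1}^K\frac{\sigma^2}{\kappa_k^2}.
\]
\item[(v)] On the same event, $\max_tp_t\le C\sqrt{\log T}\,\max_k\kappa_k/\sigma$.
\end{itemize}
\end{theorem}

Part (iii) replaces the factor $\log T$ in the rate of \citet{cap21} by $\log(K+1)$. It needs neither binning nor the joint mode, and $K$ may grow with $T$. The rates in (ii)--(iv) are those shown to be optimal by \citet{ver23} for jumps of size $O(\sigma)$. Their frequentist procedures have a weaker detection condition, with $\log(T/\Delta_k)$ in place of $\log T$. For fixed $\alpha$, the two conditions have the same order when $\Delta_k\le T^{1-\delta}$ for a fixed $\delta>0$.

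Part (v) shows that the choice of marginal rule matters for this posterior. If all jumps are detectable and $\max_k\kappa_k=o(\sigma/\sqrt{\log T})$, any fixed positive threshold returns the empty set with probability tending to one. Rounding the same probabilities recovers every change point at the optimal rate.

\section{Discussion}
\label{sec:disc}

Under matching losses, discarding the dependence between the inclusion indicators costs nothing relative to a posterior draw. Under the metrics $d_\lambda$ it costs at most a factor two relative to the Bayes rule. To obtain these guarantees, the probabilities should be accumulated over time before any decision is made.

Theorem~\ref{thm:dom} compares expected losses, and it does not make $\hC_U$ a substitute for the posterior in uncertainty quantification. It also says nothing about the accuracy of the \textit{solo.cp} probabilities of \citet{cap21}, each of which comes from a different model. The lower bounds in Section~\ref{sec:price} are worst cases over all laws, and a particular prior can do better, as Theorem~\ref{thm:rate}(iii) illustrates. The constants in Theorem~\ref{thm:rate} are large, and we have not studied finite sample performance numerically.

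The best constant in Theorem~\ref{thm:det} remains open. It is at least two, as one sees by letting $S$ be $\emptyset$ or $\{2\}$ with equal probability and taking $\lambda=0$.

\appendix

\section{Notation for proofs}

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Time intervals consist of integers, and $|I|$ is their cardinality. The \emph{segments} of $A$ are the intervals $[s,s')$ between consecutive points of $\bar A$. We write $\bar Y_I$ for the average of the data on $I$, and $\RSS(A)=\sum_I\sum_{t\in I}(Y_t-\bar Y_I)^2$, where $I$ runs over the segments of $A$.

\section{Proof of Theorem~\ref{thm:dom}}

\paragraph{The inequality.}
We average the optimal matchings over $\Pi$ and rearrange the result so that each point of $\cC$ is served by one interval of cumulative mass.

Write $\cC=\{\eta_1<\cdots<\eta_K\}$. Fix an optimal matching between each configuration and $\cC$, and let $x_{tk}$ be the probability that the matching of $S$ contains $(t,\eta_k)$. Then $\sum_kx_{tk}\le p_t$ and $v_k:=\sum_tx_{tk}\le1$. With $v=\sum_kv_k$,
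\begin{equation}
\label{eq:frac}
\E_\Pi\,\ell(S,\cC)=\sum_{t,k}x_{tk}\,\phi(t-\eta_k)+a(F_T-v)+b(K-v).
\end{equation}
Among nonnegative arrays with the same row and column sums as $x$, consider those minimizing the first term of \eqref{eq:frac}. Replace $x$ by one of them that maximizes $\sum_{t,k}x_{tk}\,t\,\eta_k$. For $t<t'$ and $k'<k$, convexity gives
\[
\phi(t-\eta_{k'})+\phi(t'-\eta_k)\le\phi(t-\eta_k)+\phi(t'-\eta_{k'}).
\]
If $x_{tk}$ and $x_{t'k'}$ were both positive, we could move equal mass from them to $x_{tk'}$ and $x_{t'k}$. This would not raise the cost and would strictly raise the second criterion. Hence $x_{tk}x_{t'k'}=0$.

Cut each real interval $(F_{t-1},F_t]$, from left to right, into half-open pieces of lengths $x_{t1},\ldots,x_{tK}$ and a remainder. Let $\Gamma_k$ be the union over $t$ of the $k$th pieces, and discard the indices with $v_k=0$. The set $\Gamma_k$ has measure $v_k$, and we have just shown that $\Gamma_{k'}$ lies to its left when $k'<k$. The convex hulls $\Gamma_k^*$ of these sets are therefore disjoint.

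Define $Q(y)=t$ for $y\in(F_{t-1},F_t]$, and $c_k(y)=\phi(Q(y)-\eta_k)$. Since $Q$ is nondecreasing and $\phi$ is convex, the sublevel sets of the step function $c_k$ are nested intervals. So there are a level $\theta$ and a half-open interval $J_k\subset\Gamma_k^*$ of length $v_k$ with $c_k\le\theta$ on $J_k$ and $c_k\ge\theta$ on $\Gamma_k^*\setminus J_k$. As $J_k$ and $\Gamma_k$ have equal measure,
\begin{equation}
\label{eq:slide}
\int_{J_k}c_k\le\int_{\Gamma_k}c_k=\sum_tx_{tk}\,\phi(t-\eta_k).
\end{equation}

Each $J_k$ contains at most one point $y$ of $U+\mathbb Z$. When it contains one, pair $Q(y)\in\hC_U$ with $\eta_k$. The $J_k$ are disjoint and distinct lattice points have distinct images under $Q$, so this is a matching. Its expected size is $v$, its expected pairing cost is $\sum_k\int_{J_k}c_k$, and $\E_U|\hC_U|=F_T$. Now \eqref{eq:frac} and \eqref{eq:slide} give \eqref{eq:dom}.

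\paragraph{Uniqueness.}
Let $I\subset\cT$ be an interval and let $1\le k\le|I|$. Take $\cC$ to be the first $k$ points of $I$, with $a=0$, $b=1$ and $\phi(x)=\dist(x,[0,|I|-k])$. A pair of positive cost costs at least one and can be dropped, while a pair of zero cost has its first point in $I$. Every $k$-element subset of $I$ can be matched to $\cC$ in order at zero cost, and every smaller subset extends to such a subset. Therefore
\[
\ell(A,\cC)=(k-|A\cap I|)_+ .
\]

Let $\widehat S$ be the output at $p$ of a rule satisfying \eqref{eq:dom}, and take $\Pi$ to be the law of $\hC_U$. The case $I=\{t\}$ gives $P(t\in\widehat S)\ge p_t$. The case $\cC=\emptyset$, $a=1$ gives $\E|\widehat S|\le F_T$. So $\widehat S$ has marginals $p$.

Put $N=|\widehat S\cap I|$. With $k=\lfloor p(I)\rfloor$ we obtain $\E(k-N)_+=0$. With $k=\lceil p(I)\rceil$ we obtain $\E(k-N)_+\le k-p(I)=\E(k-N)$. Both statements also hold when $k=0$. Thus $\lfloor p(I)\rfloor\le N\le\lceil p(I)\rceil$ almost surely, for every interval $I$.

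Let $r_t$ be the fractional part of $F_t$. It follows that $|\widehat S\cap[2,t]|=\lfloor F_t\rfloor+\chi_t$, where $\chi_t$ is Bernoulli with mean $r_t$, and that $|(\chi_t-r_t)-(\chi_s-r_s)|<1$ for all $s,t$. If $r_t\le r_s$, this excludes $\chi_t=1$, $\chi_s=0$. The events $\{\chi_t=1\}$ are therefore nested in the order of their probabilities, which determines the law of $\widehat S$. The same argument applies to $\hC_U$, so the two laws agree. \qed

\section{Proof of Theorem~\ref{thm:bayes}}
\label{app:bayes}

Let $A^*$ minimize $\rho_\lambda$. The triangle inequality and Theorem~\ref{thm:dom} give
\[
\E_U\,\rho_\lambda(\hC_U)\le\E_U\,d_\lambda(\hC_U,A^*)+\rho_\lambda(A^*)\le2\rho_\lambda(A^*).
\]
For the lower bound, fix a block of $n$ consecutive times. Under $\Pi_1$, let $S$ be one uniformly chosen point of the block. Under $\Pi_2$, let $S$ be the whole block with probability $1/n$ and empty otherwise. The marginals agree, so a marginal rule has the same output $\widehat S$ in both cases.

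Suppose the rule has constant $\gamma\le2$. Under $\Pi_1$ the minimal risk is at most $\lambda n\le1/n$, while every $A$ with $|A|\ne1$ has risk at least one. Hence $P(|\widehat S|=1)\ge1-2/n$. Under $\Pi_2$ the empty set has risk one, and every singleton has risk at least $2(1-1/n)$. So $\gamma\ge2(1-1/n)(1-2/n)\ge2-6/n$. \qed

\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

If every $p_t$ is zero or one, return $\{t:p_t=1\}$. Otherwise let $\mathcal A$ be a nonempty family of configurations, to be chosen below, and put
\[
R_\lambda(A)=\E_U\,d_\lambda(A,\hC_U),\qquad D(\lambda)=\min_{A\in\mathcal A}R_\lambda(A).
\]
These functions of $\lambda\ge0$ depend on $\Pi$ only through $p$. They are concave, nondecreasing and piecewise affine, positive for $\lambda>0$, and constant for $\lambda\ge2$. Their ratios to $\lambda$ are nonincreasing. We construct $\tC$ with
\begin{equation}
\label{eq:14}
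R_\lambda(\tC)\le14D(\lambda)\qquad\text{for all }\lambda\ge0.
\end{equation}

\paragraph{Choice of scales.}
Choose $\lambda_0>0$ and $S_0\in\mathcal A$ with $R_\lambda(S_0)=D(\lambda)$ on $[0,\lambda_0]$. Given $\lambda_j$, write $D_j=D(\lambda_j)$ and $B_j=D_j/\lambda_j$. Let $\lambda_{j+1}$ be the smallest $\lambda>\lambda_j$ with
\begin{equation}
\label{eq:scales}
D(\lambda)\ge2D_j\qquad\text{and}\qquad D(\lambda)/\lambda\le B_j/2.
\end{equation}
At this value one of the inequalities is an equality. Since $D$ is bounded, we eventually reach a $j$ for which no such $\lambda$ exists, and then $D<2D_j$ everywhere. At that point set $J=j+1$ and $\lambda_J=\max\{2,4\lambda_j\}$. For every $j<J$ we have
\begin{equation}
\label{eq:geom}
\sum_{i=0}^jD_i\le2D_j,\qquad B_{j+1}\le B_j/2,\qquad\text{and either }D_{j+1}\le2D_j\text{ or }B_j=2B_{j+1}.
\end{equation}
For $1\le j\le J$, choose $S_j\in\mathcal A$ with $R_{\lambda_j}(S_j)=D_j$.

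\paragraph{Moving the points.}
For $j<J$ put $\nu_j=D_{j+1}/B_j\in[\lambda_j,\lambda_{j+1}]$. Then $R_{\nu_j}(S_j)\le\nu_jB_j=D_{j+1}$ and $R_{\nu_j}(S_{j+1})\le D_{j+1}$, so $d_{\nu_j}(S_j,S_{j+1})\le2D_{j+1}$. An optimal matching for this distance thus leaves at most $2D_{j+1}$ points unmatched, and the distances within its pairs sum to at most $2B_j$.

By the triangle inequality, we may take this matching to pair each point of $S_j\cap S_{j+1}$ with itself. Its other pairs are then disjoint. Let $\pi_j$ be the permutation of $\cT$ that swaps the two members of each of these pairs. For every configuration $A$,
\[
|\pi_j(S_j)\triangle S_{j+1}|\le2D_{j+1},\qquad d_\lambda(A,\pi_j(A))\le2\lambda B_j.
\]
The second bound holds because each swap either leaves $A$ unchanged or moves one of its points. Define $A_0=S_0$, $A_{j+1}=\pi_j(A_j)$ and $\tC=A_J$.

Permutations preserve the Hamming distance, so induction gives $|A_j\triangle S_j|\le2\sum_{i=1}^jD_i$. Also $d_\lambda(A_j,\tC)\le4\lambda B_j$ by \eqref{eq:geom}. Since $d_\lambda$ is at most the Hamming distance,
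\begin{equation}
\label{eq:three}
R_\lambda(\tC)\le R_\lambda(S_j)+2\sum_{i=1}^jD_i+4\lambda B_j,\qquad0\le j\le J.
\end{equation}
Let $\lambda\in[\lambda_j,\lambda_{j+1}]$, so that $D(\lambda)\ge\max\{D_j,\lambda B_{j+1}\}$. If $D_{j+1}\le2D_j$, use \eqref{eq:three} at index $j+1$. Its three terms are at most $2$, $8$ and $4$ times $D(\lambda)$. If $B_j=2B_{j+1}$, use it at index $j$, together with $R_\lambda(S_j)\le\lambda B_j$. The terms are then at most $2$, $4$ and $8$ times $D(\lambda)$. For $\lambda\le\lambda_0$, index $0$ gives the bound $5D(\lambda)$. For $\lambda\ge\lambda_J$, both sides of \eqref{eq:14} are constant. This proves \eqref{eq:14}.

\paragraph{Choice of the family.}
For any $\cC$, the triangle inequality gives $d_\lambda(\tC,\cC)\le14D(\lambda)+R_\lambda(\cC)$, and Theorem~\ref{thm:dom} gives $R_\lambda(\cC)\le\E_\Pi\,d_\lambda(S,\cC)$. If $\mathcal A$ contains all configurations, then $D(\lambda)\le R_\lambda(\cC)$ and the constant is $15$. If $\mathcal A$ is the support of $\hC_U$, then, with $U'$ an independent copy of $U$,
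\[
D(\lambda)\le\E\,d_\lambda(\hC_{U'},\hC_U)\le2R_\lambda(\cC),
\]
and the constant is $29$. The bounds on $\rho_\lambda(\tC)$ follow as in Appendix~\ref{app:bayes}.

The second family has at most $T$ members, because $\hC_u$ changes only when $u$ passes the fractional part of some $F_t$. Each $d_\lambda(A,A')$ is the minimum of at most $T$ affine functions, one for each matching size, whose coefficients are found by minimum cost matching. Hence $D$ is the minimum of at most $T^3$ affine functions, all computable in polynomial time. If $j+1<J$ and $\lambda_j,\lambda_{j+1}$ lie on one piece $x+y\lambda$ of $D$, then \eqref{eq:scales} forces $y\lambda_j<x<y\lambda_{j+1}$. Each piece therefore contains at most two of $\lambda_0,\ldots,\lambda_{J-1}$, and the whole construction is polynomial. \qed

\section{Proof of Theorem~\ref{thm:haus}}

For the lower bound, use $\Pi_1$ and $\Pi_2$ from Appendix~\ref{app:bayes}, with $n=\lfloor\sqrt T\rfloor$ and a block containing $t_0=\lfloor T/2\rfloor+1$. We have $\E_{\Pi_1}H(S,\{t_0\})\le n$ and $\E_{\Pi_2}H(S,\emptyset)\le T/n$. A rule with constant $\gamma$ therefore satisfies
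\[
T/3\le H(\{t_0\},\emptyset)\le\E\,H(\widehat S,\{t_0\})+\E\,H(\widehat S,\emptyset)\le\gamma(n+T/n)\le3\gamma\sqrt T.
\]

For the upper bound, let $h(A)$ be the minimum of $\E_{\Pi'}H(S,A)$ over all laws $\Pi'$ with marginals $p$. The rule returns a minimizer $A_0$ of $h$. Fix $\cC$, and put $h=h(\cC)\ge h(A_0)$ and $r=H(A_0,\cC)$. It suffices to show that $r\le(4\sqrt T+4)h$. If $h=0$, then $p$ is the indicator of both sets and $r=0$. So assume $r>4h>0$.

Label the two configurations $A$ and $A'$ so that some $\eta\in A$ is at distance $r$ from $\bar A'$. Under the law attaining $h(A)$, Markov's inequality shows that $\bar S$ has a point within $2h$ of $\eta$ with probability at least $1/2$. This point is not an endpoint, since the endpoints belong to $\bar A'$. Hence some $t$ within $2h$ of $\eta$ has $p_t\ge1/(8h+2)$. This $t$ is at distance at least $r/2$ from $\bar A'$, so $h\ge h(A')\ge p_tr/2$. Since also $r\le T$,
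\[
r/h\le\min\{16h+4,\ T/h\}\le4\sqrt T+4.
\]
This completes the proof. \qed

\section{Auxiliary lemmas for Theorem~\ref{thm:rate}}

We rescale so that $\sigma=1$ and take $T$ large. Put
\[
L=\log T,\qquad\tau^2=\tau_{1,T}^2-\tau_{0,T}^2,\qquad\Lambda=\log\{\tau^2(1-q_T)^2/q_T^2\}.
\]
Then $(\alpha-1)L\le\Lambda\le(\alpha+2)L$. We take $\alpha_0=129^2+1$ and $C_1=6400$. Thus $\Lambda\ge129^2L$, and every detectable change point has $\kappa_k^2\Delta_k\ge3200\Lambda$. Define
\[
\cE=\Big\{\Big|\sum_{t\in I}\epsilon_t\Big|\le\sqrt{8L|I|}\ \text{ for every interval }I\Big\}.
\]
A union bound gives $P(\cE)\ge1-T^{-2}$. Let $\Pi_0$ be the law on configurations proportional to
\[
w(A)=\exp\{-\Lambda|A|/2-\RSS(A)/2\}\prod_I|I|^{-1/2},
\]
where the product is over the segments of $A$.

\begin{lemma}
\label{lem:compare}
On $\cE$, we have $\Pi(A)\le C\,\Pi_0(A)$ for every configuration $A$.
\end{lemma}

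\begin{proof}
Let $X$ be the $T\times T$ lower triangular matrix of ones, and let $X_A$ consist of its columns indexed by $A\cup\{1\}$. Put $G=X_A^\top X_A$ and $\Sigma_A=I_T+\tau^2X_AX_A^\top$. Under \eqref{eq:prior}, given the configuration $A$, the data are centered Gaussian with covariance $\Sigma_A+\tau_{0,T}^2XX^\top$. Since $\|X\|\le T$, this covariance lies between $\Sigma_A$ and $(1+T^{-3})\Sigma_A$. On $\cE$ we have $\|\mathbf Y\|^2\le4T^3$, so replacing it by $\Sigma_A$ changes the log likelihood by a bounded amount.

The inverse of $X$ is a difference matrix of norm at most two, so $G\succeq I/4$. The columns of $X_A$ are related to the segment indicators by a triangular matrix with unit diagonal, so $\det G=\prod_I|I|$. Therefore
\[
\det\Sigma_A=\tau^{2(|A|+1)}\Big(\prod_I|I|\Big)\det(I+\tau^{-2}G^{-1}),
\]
and the last factor lies in $[1,e^{4T/\tau^2}]$. Moreover,
\[
\RSS(A)\le\mathbf Y^\top\Sigma_A^{-1}\mathbf Y=\min_\beta\big\{\|\mathbf Y-X_A\beta\|^2+\tau^{-2}\|\beta\|^2\big\}\le\RSS(A)+4\tau^{-2}\|\mathbf Y\|^2,
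\]
where the upper bound uses the least squares coefficients. All the errors are bounded uniformly in $A$. Multiplying by the prior weight $\{q_T/(1-q_T)\}^{|A|}$ and normalizing proves the claim.
\end{proof}

We next control $\Pi_0$ by local changes of the configuration. Such comparisons are used by \citet{yan16} for posteriors in regression, and by \citet{wang20} and \citet{ver23} for penalized least squares. Call $A$ \emph{stable} if $w(A')\le T^8w(A)$ whenever $|A\triangle A'|\le3$. Put $W_k=\{t:|t-\eta_k|\le\Delta_k/4\}$.

\begin{lemma}
\label{lem:stable}
The unstable configurations have $\Pi_0$-probability at most $T^{-5}$. On $\cE$, every stable $A$ has the following properties.
\begin{itemize}
\item[(a)] It has no spurious point.
\item[(b)] For each detectable $\eta_k$, it has a point $s_k\in W_k$, and all other points of $\bar A$ are at distance at least $\Delta_k/2$ from $\eta_k$. The data averages on the segments to the left and right of $s_k$ are within $\kappa_k/10$ of $\mu_{k-1}$ and $\mu_k$, respectively.
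\end{itemize}
\end{lemma}

\begin{proof}
Map each unstable $A$ to a configuration $A'$ that violates the definition. Each $A'$ has at most $T^3$ preimages, which gives the probability bound.

Now let $A$ be stable. Inserting or deleting a point changes $\sum_I\log|I|$ by at most $L$. Hence, whenever $|A\triangle A'|\le3$,
\begin{equation}
\label{eq:stable}
\RSS(A)-\RSS(A')\le\Lambda(|A'|-|A|)+20L.
\end{equation}
Let $I$ be a segment of $A$, and let $J\subset I$ be an interval on which $f$ equals a constant $\mu$. Inserting the endpoints of $J$ lowers the residual sum by at least $|J|(\bar Y_I-\bar Y_J)^2$. By \eqref{eq:stable}, this quantity is at most $3\Lambda$. On $\cE$ we also have $|J|(\bar Y_J-\mu)^2\le8L$, so
\begin{equation}
\label{eq:fit}
|J|(\bar Y_I-\mu)^2\le8\Lambda.
\end{equation}
Put $\delta=16\sqrt{\Lambda L}$. If $f=\mu$ on an interval $J$ and $|J|(\theta-\mu)^2\le8\Lambda$, expanding the square gives, on $\cE$,
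\begin{equation}
\label{eq:cross}
\Big|\sum_{t\in J}\{(Y_t-\theta)^2-\epsilon_t^2\}-|J|(\theta-\mu)^2\Big|\le\delta.
\end{equation}

\emph{Proof of (a).} Suppose that consecutive points $s<s'$ of $\bar A$ lie in $V_k$. Let $m$ be the point of $[s,s']$ nearest to $\eta_k$, and obtain $A'$ by replacing $s$ and $s'$ in $\bar A$ by $m$. If $s=1$ then $m=1$, and if $s'=T+1$ then $m=T+1$. So $A'$ is well defined and $|A'|=|A|-1$. We bound $\RSS(A')$ by modifying the least squares fit of $A$ on each side of $m$.

If $s=m$, no change is needed on the left. Suppose $s<m$, and let $s^-$ be the predecessor of $s$ in $\bar A$. Since $s\in V_k$ and $m\le\eta_k$, we have $f=\mu_{k-1}$ on $[2s-m,m)$. There are two cases.

If $s^-\ge2s-m$, replace the fit by $\mu_{k-1}$ on $[s^-,m)$. By \eqref{eq:fit} and \eqref{eq:cross}, the residual sum rises by at most $2\delta$.

If $s^-<2s-m$, let $\theta$ and $\theta'$ be the fitted levels to the left and right of $s$, and put
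\[
y=(m-s)(\theta-\mu_{k-1})^2,\qquad y'=(m-s)(\theta'-\mu_{k-1})^2.
\]
Applying \eqref{eq:fit} to $[2s-m,s)$ and $[s,m)$ gives $y,y'\le8\Lambda$. By \eqref{eq:cross}, moving $s$ to $2s-m$ with the levels held fixed raises the residual sum by at most $y'-y+2\delta$. So \eqref{eq:stable} gives $y-y'\le2\delta+20L$. Moving $s$ to $m$ instead raises it by at most $y-y'+2\delta\le4\delta+20L$.

In both cases the new fit is constant on $[s^-,m)$. The mirror argument applies to the right of $m$, and together they give $\RSS(A')-\RSS(A)\le8\delta+40L$. Then \eqref{eq:stable} yields $\Lambda\le128\sqrt{\Lambda L}+60L$, which contradicts $\Lambda\ge129^2L$.

\emph{Proof of (b).} If $\eta_k\notin A$, let $[s,s')$ be the segment containing it, and put $n=\min\{\eta_k-s,\,s'-\eta_k,\,\Delta_k\}$. Applying \eqref{eq:fit} to $[\eta_k-n,\eta_k)$ and $[\eta_k,\eta_k+n)$ gives $n\kappa_k^2\le32\Lambda$, so $n\le\Delta_k/100$. In either case $A$ has a point $s_k\in W_k$. Every time at distance less than $\Delta_k/2$ from $\eta_k$ belongs to $V_k$, so (a) excludes other points there.

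The segment to the left of $s_k$ thus shares at least $\Delta_k/4$ times with $[\eta_{k-1},\eta_k)$. By \eqref{eq:fit}, its average differs from $\mu_{k-1}$ by at most $(32\Lambda/\Delta_k)^{1/2}\le\kappa_k/10$. The same argument applies on the right.
\end{proof}

Extend $\Pi_0$ by drawing, given $S$, an independent level from $\mathcal N(\bar Y_I,1/|I|)$ for each segment $I$. If $g$ is the resulting step function, the joint density of $S$ and the levels is proportional to
\begin{equation}
\label{eq:joint}
(2\pi e^\Lambda)^{-|S|/2}\exp\{-\|\mathbf Y-g\|^2/2\}.
\end{equation}
For detectable $\eta_k$, let $G_k$ be the following event: $S$ has a point $s_k\in W_k$, the other points of $\bar S$ are at distance at least $\Delta_k/2$ from $\eta_k$, and the levels $\theta,\theta'$ to the left and right of $s_k$ are within $\kappa_k/5$ of $\mu_{k-1},\mu_k$.

\begin{lemma}
\label{lem:local}
Let $\eta_k$ be detectable. On $\cE$,
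\[
\Pi_0(G_k^c)\le3T^{-5},\qquad\max_t\Pi_0(G_k,\ s_k=t)\le e^5\kappa_k\sqrt L.
\]
Moreover, for all $x>0$,
\[
\E\big[\mathbf 1_{\cE}\,\Pi_0(G_k,\ |s_k-\eta_k|\ge x/\kappa_k^2)\big]\le Ce^{-cx}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_k$, and assume by symmetry that $\mu_k>\mu_{k-1}$. For stable $S$, the segments next to $s_k$ have length at least $\Delta_k/4$. Lemma~\ref{lem:stable} and a Gaussian tail bound give $\Pi_0(G_k^c)\le T^{-5}+2e^{-\kappa^2\Delta_k/800}\le3T^{-5}$.

Condition on $G_k$, on all the levels, and on $S\setminus\{s_k\}$. By \eqref{eq:joint}, the conditional probability that $s_k=\eta_k+d\in W_k$ is proportional to $e^{\psi(d)}$, where
\[
\psi(d)=-\operatorname{sign}(d)\,(\theta'-\theta)\sum_{t\in I_d}\Big(Y_t-\frac{\theta+\theta'}2\Big).
\]
Here $I_d=[\eta_k,\eta_k+d)$ for $d\ge0$ and $I_d=[\eta_k+d,\eta_k)$ for $d<0$. On $G_k$ we have $\theta'-\theta\in[0.6\kappa,1.4\kappa]$, and $\operatorname{sign}(d)\{f_t-(\theta+\theta')/2\}\in[0.3\kappa,0.7\kappa]$ for $t\in I_d$. Define
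\[
\xi=\max_{d:\,\eta_k+d\in W_k}\Big\{1.4\kappa\Big|\sum_{t\in I_d}\epsilon_t\Big|-0.08\kappa^2|d|\Big\},
\]
which depends only on the errors. Then
\[
-1.1\kappa^2|d|-\xi\le\psi(d)\le-0.1\kappa^2|d|+\xi.
\]
The window contains at least $\max\{1,\kappa^{-2}\}$ points with $|d|\le\kappa^{-2}$. The conditional probability that $|d|\ge x/\kappa^2$ is therefore at most
\[
\frac{2e^{\xi-x/10}(1+10\kappa^{-2})}{e^{-1.1-\xi}\max\{1,\kappa^{-2}\}}\le Ce^{2\xi-x/10}.
\]
A standard Gaussian random walk ever exceeds the line $u+vn$, for $u,v>0$, with probability at most $e^{-2uv}$. Applying this to both signs and both directions gives $P(\xi>y)\le4e^{-0.08y}$. Splitting the expectation according to whether $\xi\le x/40$ proves the last claim.

For the bound on the atoms we may assume $\kappa\sqrt L\le1$. On $\cE$,
\[
|\psi(d+1)-\psi(d)|\le1.4\kappa(\sqrt{8L}+0.7\kappa)\le5\kappa\sqrt L.
\]
Put $r=1/(\kappa\sqrt L)\le\kappa^{-2}\le\Delta_k/4$. Every $t\in W_k$ has at least $r$ points of $W_k$ within distance $r$, counting itself. Each has conditional probability at least $e^{-5}$ times that of $t$. So the conditional probability of $t$ is at most $e^5/r$.
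\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\emph{Part (i).} The function $\sum_{k=0}^{K+1}(|\bar A\cap V_k|-1)_+$ is a sum of convex functions of interval counts of $A$. It is at most $T$, and it vanishes exactly when $A$ has no spurious point. By \eqref{eq:window} and Lemmas~\ref{lem:compare} and~\ref{lem:stable}, its expectation over $U$ at $A=\hC_U$ is at most $CT^{-4}$ on $\cE$. Adding $P(\cE^c)$ proves (i).

\emph{Part (ii).} Taking $g(n)=(1-n)_+$ in \eqref{eq:window} and using Lemma~\ref{lem:compare} gives, on $\cE$,
\begin{equation}
\label{eq:void}
P(\hC_U\cap I=\emptyset\mid\mathbf Y)\le\Pi(S\cap I=\emptyset)\le C\,\Pi_0(S\cap I=\emptyset)
\end{equation}
for every interval $I$. With $I=\{t\in\cT:|t-\eta_k|<x/\kappa_k^2\}$, Lemma~\ref{lem:local} yields
\begin{equation}
\label{eq:tail}
P\big(\cE,\ \dist(\eta_k,\hC_U)\ge x/\kappa_k^2\big)\le Ce^{-cx}+CT^{-5},
\end{equation}
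which proves (ii).

\emph{Part (iii).} Apply \eqref{eq:void} to each $W_k$ and combine the result with (i). Outside an event of probability $CT^{-2}$, the set $\hC_U$ consists of exactly one point from each $W_k$, and that point is the nearest one to $\eta_k$. Summing \eqref{eq:tail} over $k$ proves (iii).

\emph{Part (iv).} Work on $\cE$, and let $G$ be the event that $S$ is stable and every $G_k$ holds. Then $\Pi_0(G^c)\le CT^{-4}$, and $S=\{s_1,\ldots,s_K\}$ on $G$. Theorem~\ref{thm:det} with $\lambda=0$ and Lemma~\ref{lem:compare} give $\big||\tC|-K\big|\le CT^{-3}<1$. Hence $|\tC|=K$.

For $\lambda=1/T$, pairing two points is cheaper than leaving both unmatched, so sets of equal size are optimally matched in order. Theorem~\ref{thm:det} and Lemma~\ref{lem:compare} now give
\[
\sum_k|\tilde\eta_k-\eta_k|=T\,d_{1/T}(\tC,\cC^*)\le C\sum_k\E_{\Pi_0}\big[\mathbf 1_{G_k}|s_k-\eta_k|\big]+CT^2\,\Pi_0(G^c).
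\]
Integrating the tail bound of Lemma~\ref{lem:local} shows that the $k$th summand, multiplied by $\mathbf 1_{\cE}$, has expectation at most $C/\kappa_k^2$. The last term is at most $CT^{-2}$, which is at most $C/\kappa_1^2$ because $\kappa_1\le2T$.

\emph{Part (v).} The windows $W_k$ are disjoint, and on $G$ they contain all of $S$. By Lemmas~\ref{lem:compare} and~\ref{lem:local}, on $\cE$ every $t$ satisfies
\[
p_t\le C\,\Pi_0(t\in S)\le C\sqrt L\max_k\kappa_k+CT^{-4}.
\]
Detectability gives $\kappa_k\ge T^{-1/2}$, so the first term absorbs the second. \qed

\end{document}
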